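# Sharp embeddings of $\ell_p^n$, $1<p\le 2$, and of symmetric subspaces of $L_1$, into $\ell_1^{(1+\varepsilon)n}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $1<p\le2$, $1/p+1/q=1$ and $1\le k\le n$, and let $D$ be the least distortion of an embedding of $\ell_p^n$ into $\ell_1^{n+k}$. We prove that $D^q$ is equivalent to $\min\{n,\frac nk\log\frac{en}k\}$, with constants independent of $n$, $k$ and $p$. This determines $D$ up to a factor $1+O(p-1)$. In particular, if $0<\varepsilon\le1$ and $p-1\le c\varepsilon/\log(e/\varepsilon)$, then $\ell_p^n$ $(1+\varepsilon)$-embeds into $\ell_1^{(1+\varepsilon)n}$ for every $n$. We also find, up to universal constants, the least distortion in $\ell_1^{n+k}$ of every $n$-dimensional subspace of $L_1$ with a 1-symmetric basis.

## 1 Introduction

In 1977 B. S. Kashin [K] showed that $\ell_2^n$ embeds into $\ell_1^{(1+\varepsilon)n}$ with distortion depending only on $\varepsilon$. The bound $C(\varepsilon^{-1}\log(e/\varepsilon))^{1/2}$ follows from the work of A. Garnaev and E. Gluskin [G-G]. For $1<p<2$, W. B. Johnson and G. Schechtman [J-S1] found in 1982 almost isometric copies of $\ell_p^n$ in $\ell_1^{Cn}$ (see also G. Pisier [P]). V. Milman and G. Schechtman asked whether Kashin's theorem has an analogue for these $p$.

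In 2001 A. Naor and A. Zvavitch [N-Z] embedded $\ell_p^n$ into $\ell_1^{(1+\varepsilon)n}$ with distortion $(C\log n)^{\frac1q(1+\frac1\varepsilon)}$, where $1/p+1/q=1$. Johnson and Schechtman [J-S2] removed the dependence on $n$. O. Friedland and O. Guédon then obtained the bound $C_p^{1/\varepsilon}$ in [F-G1], and $C_p(\varepsilon^{-1}\log(e/\varepsilon))^{1/q}$ in [F-G2]. The latter is the best estimate we know of in the literature. Recently V. Reis and T. Rothvoss [R-R] proved that every $n$-dimensional subspace of $L_1$ $(1+\delta)$-embeds into $\ell_1^{Cn/\delta^2}$.

Each of the bounds that are independent of $n$ loses a constant factor, either in the dimension or in the distortion. It is natural to ask whether there is a fixed $p>1$ for which both losses are small, even though $d(\ell_p^n,\ell_1^n)\to\infty$. We answer this by finding the joint dependence of the distortion on all the parameters.

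Let $D(X,N)$ be the least Banach–Mazur distance from $X$ to a subspace of $\ell_1^N$. For integers $1\le k\le n$ put
$$L=\log\frac{en}{k},\qquad m=\Big\lceil\frac kL\Big\rceil .$$
Thus $n/m$ is within a factor 2 of $\min\{n,nL/k\}$.

**Theorem 1** *There are universal constants $c,C>0$ such that for all $1<p\le2$ and $1\le k\le n$,*
$$\Big(c\,\frac nm\Big)^{1/q}\le D(\ell_p^n,n+k)\le\Big(C\,\frac nm\Big)^{1/q}.$$

For fixed $p<2$ the upper bound has the order found in [F-G2]. What Theorem 1 adds is that the constant is universal and stands under the exponent $1/q$, and that there is a lower bound of the same precision. A constant standing outside the exponent would give no almost isometric embedding. Taking $k=\lfloor\varepsilon n\rfloor$, and using the identity map when $k=0$, we get the following.

**Corollary** *There is a universal constant $C_0$ with the following property. Let $0<\varepsilon\le1$, $\delta>0$ and $1<p\le2$. If $(1+\delta)^q\ge C_0\,\varepsilon^{-1}\log(e/\varepsilon)$, then $\ell_p^n$ $(1+\delta)$-embeds into $\ell_1^{\lfloor(1+\varepsilon)n\rfloor}$ for every $n$. If $(1+\delta)^q\le C_0^{-1}\varepsilon^{-1}\log(e/\varepsilon)$, then for all large $n$ there is no such embedding.*

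For $\delta=\varepsilon\to0$ the transition therefore occurs at $p-1=(1+o(1))\,\varepsilon/\log(1/\varepsilon)$.

Our second result replaces $\ell_p^n$ by an arbitrary symmetric subspace of $L_1$.

**Theorem 2** *There are universal constants $c,C>0$ with the following property. Let $X$ be a subspace of $L_1$ with a 1-symmetric basis $e_1,\dots,e_n$, and let $\phi(s)=\|e_1+\dots+e_s\|$. Then for $1\le k\le n$,*
$$c\,\frac{n\,\phi(m)}{m\,\phi(n)}\le D(X,n+k)\le C\,\frac{n\,\phi(m)}{m\,\phi(n)} .$$

As in [F-G2], our embeddings consist of a multiple of the identity and at most $k$ random rows. For $p$ near 1 the random part is a variant of Pisier's model of a stable vector [P]. We remove its $L$ largest weights and give exactly their total to the identity. All remaining errors are then $O(1/q)$. To prove this we count collisions, much as one does for expander matrices in [B-G-I-K-S], but simultaneously over all the level sets of the weights.

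For the lower bound in Theorem 1 we restrict an arbitrary embedding to a random set of rows, and show that only the largest entry of each column matters. The Gelfand width estimate of [F-P-R-U] can then be applied with a relative loss $O(1/q)$.

Theorem 2 is proved by sampling. The sampling error is controlled by a Lorentz norm, for which we build a separate matrix. Theorem 2 also gives Theorem 1 when $p$ stays away from 1.

## 2 The main lemmas

All spaces are real, and $c,C$ denote positive universal constants which may change from line to line. The letters $r_j,r_{ij}$ denote independent random signs, independent of everything else. We write $[n]=\{1,\dots,n\}$. If $x^*$ is the decreasing rearrangement of $|x|$, we put $\|x\|_{(t)}=\sum_{i\le t}x_i^*$.

Let $h(i,j)$, for $i\in[n]$ and $j\ge1$, be independent and uniform in $[R]$. For a finite set $\Delta$ of pairs let $\operatorname{col}\Delta=|\Delta|-|h(\Delta)|$ be its number of collisions. If the values of $h$ on $\Delta$ are exposed in turn, each repeats an earlier one with conditional probability at most $|\Delta|/R$. Hence
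$$P(\operatorname{col}\Delta\ge b)\le\Big(\frac{e|\Delta|^2}{bR}\Big)^b\qquad\text{if } b\ge e|\Delta|^2/R. \tag{1}$$
For any real numbers $a_\omega$ we also have
$$\Big\|\sum_{\omega\in\Delta}a_\omega e_{h(\omega)}\Big\|_1\ge\sum_{\omega\in\Delta}|a_\omega|-2\int_0^\infty\operatorname{col}\{\omega\in\Delta:|a_\omega|>t\}\,dt. \tag{2}$$
Indeed, the integral is what remains of $\sum|a_\omega|$ after one largest term is removed in each coordinate.

In the first two lemmas $R=k$. A *staircase* is a set of the form $\{(i,j):1\le j\le d_i\}$. Its *width* is the number of nonzero $d_i$.

**Lemma 1** *With probability at least $0.9$, every staircase $\Delta$ with $|\Delta|\le k$ satisfies $\operatorname{col}\Delta\le8(Ls+|\Delta|^{3/2}k^{-1/2})$, where $s$ is its width.*

**Proof:** Fix the width $s\ge1$ and the size $u\le k$. Put $z=\sqrt{k/u}\ge1$ and $b=8(Ls+u/z)$. Then $eu^2/(bk)\le1/(ez)$, so by (1) a given staircase fails with probability at most $(ez)^{-b}$.

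There are at most $\binom ns\binom us\le(e^2nu/s^2)^s$ such staircases, and
$$s\log\frac{e^2nu}{s^2}=s\Big(L+1+4\log z+2\log\frac u{sz}\Big)\le2Ls+4s\log z+\frac{2u}z\le\frac b2\log(ez).$$
The probability that one of them fails is therefore at most
$$(ez)^{-b/2}\le e^{-4(s+\log z+u/z)}\le e^{-4s}u^{-4}.$$
Sum over $s$ and $u$. ∎

Let $q\ge3$ and define
$$f(t)=\Big(\frac{t+L}k\Big)^{1/q},\qquad w_j=f(j)-f(j-1)\quad(1\le j\le k).$$
By concavity the $w_j$ decrease, and
$$w_j\le q^{-1}k^{-1/q}(j-1+L)^{-1/p}. \tag{3}$$
For $\sigma\in\{-1,1\}^k$ and $0\le d\le k$ put $\Sigma_{i,d}(\sigma)=\sum_{d<j\le k}w_jr_{ij}\sigma_{h(i,j)}$.

**Lemma 2** *With probability at least $0.8$, for every $\sigma\in\{-1,1\}^k$ there are $\xi_1,\dots,\xi_n\ge0$ with $\sum\xi_i\le8k$ such that*
$$|\Sigma_{i,d}(\sigma)|\le\frac{3f(d)}q\Big(1+\frac{\xi_i}{d+L}\Big)^{1/2}\qquad\text{for all } i,d.$$

**Proof:** Since $2/p-1\ge1/3$, comparing (3) with an integral gives
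$$\sum_{j>d}w_j^2\le\frac{4f(d)^2}{q^2(d+L)}.$$
Fix $\sigma$, and let $\xi_i$ be the least nonnegative number for which the asserted inequality holds for all $d$. The $\xi_i$ are independent. By Hoeffding's inequality, for $t\ge0$,
$$P(\xi_i>t)\le\sum_{d\ge0}2e^{-d-L-t}\le4e^{-L-t}.$$
Hence $Ee^{\xi_i/2}\le1+4e^{-L}$, and
$$P\Big(\sum\xi_i>8k\Big)\le\exp(4ne^{-L}-4k)\le e^{-5k/2}.$$
Finally, $2^ke^{-5k/2}<0.2$. ∎

The next three lemmas serve the lower bound in Theorem 1. In Lemmas 3 and 4 we assume $q\ge32$ and $0<\rho\le10^{-3}$. We fix a finite sequence $b_1\ge b_2\ge\dots\ge0$ with $E|\sum r_jb_j|^q\le1$. The random set $U$ contains each index independently with probability $\rho$, and $Z=\sum_{j\in U}r_jb_j$. The first estimate follows the usual two-point method for hypercontractive inequalities [B].

**Lemma 3** $E|Z|^{6q}\le1$.

**Proof:** Let $\xi=r_11_{\{1\in U\}}$. It suffices to prove $\|a+\xi b\|_{L_{6q}}\le\|a+r_1b\|_{L_q}$ for all real $a,b$. Minkowski's integral inequality then allows us to replace the summands of $Z$ one at a time.

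The case $a=0$ is clear, so let $a=1$. Put $u=E|1+r_1b|^q$. By Jensen's inequality its second derivative in $b$ is at least $q(q-1)$, so $u\ge1+q^2b^2/3$. If $q|b|\le1$, then
$$E|1+\xi b|^{6q}\le1+\rho(\cosh(6qb)-1)\le1+\rho q^2b^2\cosh6\le u\le u^6 .$$
If $q|b|>1$, then $u\ge4/3$, and $E|1+\xi b|^{6q}\le1+32\rho u^6\le u^6$. ∎

Put
$$j_0=\min U,\qquad\alpha=b_{j_0},\qquad g=\sum_{j\in U\setminus\{j_0\}}r_jb_j,$$
with $\alpha=g=0$ if $U$ is empty. The point of the next lemma is that the exponent of $\rho$ exceeds 1.

**Lemma 4** *The variable $W=\min\{\alpha,q|g|\}+|g|$ satisfies $EW^q\le C\rho^{5/4}$.*

**Proof:** For one of the two values of $r_{j_0}$ we have $|Z|=\alpha+|g|\ge W$. Hence
$$P(W>t\mid U)\le2P(|Z|>t\mid U), \tag{4}$$
and $EW^{6q}\le2$ by Lemma 3. Let $\tau=\rho^{2/q}$. Hölder's inequality gives $EW^q\le\rho^2+2P(W>\tau)^{5/6}$. So it is enough to prove $P(W>\tau)\le C\rho^{3/2}$.

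Put $v^2=\sum_{j\ge2}b_j^2\le1$ and $V^2=\sum_{j\in U\setminus\{j_0\}}b_j^2$. If $1\in U$, then $V^4\le v^2\sum_{j\in U,\,j\ge2}b_j^2$. If $1\notin U$, then bounding each $b_j^4$ by $b_j^2b_{j_0}^2$ gives $V^4\le\sum b_j^2b_l^2$, the sum being over distinct $j,l\in U\setminus\{1\}$. Each case contributes at most $\rho^2v^4$ to $EV^4$. Thus
$$EV^4\le2\rho^2v^4,\qquad Eg^4\le6\rho^2v^4 .$$

Suppose first that $qv\le\rho^{-1/16}$. Since $W\le2q|g|$,
$$P(W>\tau)\le96\rho^2(qv)^4\rho^{-8/q}\le96\rho^{3/2}.$$

Suppose now that $qv>\rho^{-1/16}$. We have $P(V^2>v^2/2)\le8\rho^2$. Fix $U$ with $V^2\le v^2/2$, so that $\sum_{j\notin U}b_j^2\ge v^2/2$. By the Paley–Zygmund inequality, with probability at least $1/24$ the sum $\sum_{j\notin U}r_jb_j$ has modulus at least $v/2$ and a prescribed sign. Therefore
$$1\ge E\Big|\sum r_jb_j\Big|^q\ge\frac1{24}P(|Z|>\tau\mid U)\,(\tau+v/2)^q\ge\frac1{24}P(|Z|>\tau\mid U)\,\rho^2e^{qv/4}.$$
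By (4), $P(W>\tau)\le8\rho^2+48\rho^{-2}\exp(-\rho^{-1/16}/4)\le C\rho^2$. ∎

We also need a special case of the comparison argument of Ledoux and Talagrand [L-T, Theorem 4.12].

**Lemma 5** *Let $\psi_0,\dots,\psi_l$ be bounded real functions on a set. Let $\eta_1,\dots,\eta_l$ be independent mean zero variables with $|\eta_j|\le1$. Then for $q\ge1$,*
$$E\Big(\sup\Big[\psi_0+\sum_{j\ge1}\eta_j|\psi_j|\Big]\Big)_+^q\le E\Big(\sup\Big[\psi_0+\sum_{j\ge1}r_j\psi_j\Big]\Big)_+^q .$$

**Proof:** The expression on the left is convex in each $\eta_j$, so replacing $\eta_j$ by $r_j$ can only increase its mean. For any two functions $\psi,\chi$, the number $\sup(\psi+|\chi|)$ equals the larger of the numbers $\sup(\psi\pm\chi)$, while $\sup(\psi-|\chi|)$ is at most the smaller. So the absolute values may be removed one at a time. ∎

We turn to the lemmas for Theorem 2. The lower estimate in the first one is a form of the expander argument of [B-G-I-K-S].

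**Lemma 6** *Let $s\ge1$ and $Q\ge2$ be integers with $Q^3s\le n$. There is a matrix $B$ with at most $2Q^3s\log(en/s)$ rows such that for all $x\in\mathbb R^n$,*
$$\|x\|_{(s)}-\frac{96}Q\|x\|_1\le\|Bx\|_1\le\|x\|_{(Q^3s)}+\frac3Q\|x\|_1 .$$

**Proof:** Let $\theta=\lceil\log(en/s)\rceil$, $d=Q^2\theta$, $s'=Q^3s$ and $R=s'\theta$. Define $Be_i=d^{-1}\sum_{j\le d}r_{ij}e_{h(i,j)}$. With positive probability both of the following hold.

(i) $\operatorname{col}(I\times[d])\le16d|I|/Q$ whenever $|I|\le2s$.

(ii) $\|Bz\|_1\le3s'/Q$ whenever $z\in\{0,\pm1\}^n$ has exactly $s'$ nonzero entries.

Indeed, by (1) a set of size $l\le 2s$ violates (i) with probability at most $(l/2es)^{32\theta l}$, and there are at most $(2es/l)^{2\theta l}$ such sets. So (i) fails with probability at most $\sum_{l\ge1}e^{-30l}$. In (ii) there are at most $e^{3s'\theta}$ pairs $(z,\sigma)$ with $\sigma\in\{-1,1\}^R$. For each of them Hoeffding's inequality gives $P(\langle Bz,\sigma\rangle>3s'/Q)\le e^{-9s'\theta/2}$.

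If the $s'$ largest coordinates of $x$ are deleted, the remainder lies in $\|x\|_1/s'$ times the convex hull of the vectors in (ii). Since $\|Be_i\|_1\le1$, the upper estimate follows.

For the lower estimate assume $|x_1|\ge|x_2|\ge\dots$. Let $\Gamma=h([s]\times[d])$, and let $\Delta$ be the set of pairs in $[n]\times[d]$ that are mapped into $\Gamma$. By (i), any block of at most $s$ columns outside $[s]$ contains at most $32ds/Q$ pairs of $\Delta$. Together with (i) for subsets of $[s]$, this gives
$$\operatorname{col}\big(\Delta\cap([l]\times[d])\big)\le48dl/Q\qquad\text{for every } l .$$
Now apply (2) to the restriction of $Bx$ to $\Gamma$. ∎

Let $X=(\mathbb R^n,\|\cdot\|)$ be as in Theorem 2, and fix an integer $1\le M\le n$. As in the work of Kwapień and Schütt [K-S], we represent the norm by an average over permutations.

There is a finite measure $\nu$ on the sphere with $\|x\|=\int|\langle a,x\rangle|\,d\nu(a)$. Rescale each $a$ so that
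$$\frac1n\sum_i\min\{|a_i|,a_i^2/M\}=1, \tag{5}$$
and compensate for this in $\nu$. By the symmetry of the norm we obtain
$$\|x\|=\kappa F(x),\qquad F(x)=E|\langle Y,x\rangle| .$$
Here $\kappa>0$, and $Y$ arises from a random vector $a$ satisfying (5) by a uniformly random permutation and independent random signs. Khintchine's inequality gives
$$F(x)\le E\Big(\sum x_i^2Y_i^2\Big)^{1/2}\le\sqrt2\,F(x). \tag{6}$$

For integers $u\ge0$ put
$$t_u=M2^{-u},\qquad\lambda_u=E\min\{|Y_1|,Y_1^2/t_u\}.$$
Then $1=\lambda_0\le\lambda_1\le\dots$ and $\lambda_u\le2^u$. For $\beta\in\{3,9\}$ let $u_\beta(i)=\max\{0,\lfloor\beta^{-1}\log_2(M/i)\rfloor\}$, and define the Lorentz norm
$$\Lambda_\beta(x)=\sum_ix_i^*\lambda_{u_\beta(i)}=\|x\|_1+\sum_{u\ge1}(\lambda_u-\lambda_{u-1})\|x\|_{(M2^{-\beta u})}. \tag{7}$$

**Lemma 7** *We have $\Lambda_9(x)\le\Lambda_3(x)\le4F(x)+\|x\|_1$ for all $x$, and $\kappa\le4\phi(M)/M$.*

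**Proof:** The first inequality is clear from (7). Assume $x=x^*$. For $i\le M$ put $\chi_i=\min\{1,|Y_i|/t_{u_3(i)}\}$. By (5),
$$\sum_{i\le M}E(\chi_i^2\mid a)\le\sum_{i\le M}\frac{4^{u_3(i)}}M\le\frac1M\sum_{i\le M}(M/i)^{2/3}\le3 .$$
Conditioning also on the value of the permutation at $i$ increases the expectation of each $\chi_l^2$, $l\ne i$, by a factor of at most 2. The Cauchy–Schwarz inequality and the conditional Jensen inequality therefore give
$$\sqrt2F(x)\ge\sum_{i\le M}x_i\,E\frac{|Y_i|\chi_i}{(1+\sum_{l\ne i}\chi_l^2)^{1/2}}\ge\frac1{\sqrt7}\sum_{i\le M}x_i\lambda_{u_3(i)} .$$
This proves the estimate for $\Lambda_3$. For $x=e_1+\dots+e_M$ it gives $M\le4\phi(M)/\kappa$. ∎

**Lemma 8** *There is a matrix $A$ with at most $4M\log(en/M)$ rows such that for all $x$,*
$$F(x)-C\Lambda_9(x)\le\|Ax\|_1\le2F(x)+C\Lambda_9(x).$$

**Proof:** Let $R=\lceil M\log(en/M)\rceil$, and let $Y^1,\dots,Y^R$ be independent copies of $Y$. For each $x$ rank the coordinates by decreasing modulus. Put $u(x,i)=u_9(l)$ if $i$ has rank $l$. Define
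$$G_x(y)=\sum_ix_iy_i1_{\{|y_i|\le t_{u(x,i)}\}},\qquad \Xi=\sup_{\Lambda_9(x)\le1}\Big|\frac1R\sum_j|G_x(Y^j)|-E|G_x(Y)|\Big| .$$
By symmetrization and the contraction principle [L-T, Lemma 6.3 and Theorem 4.12],
$$E\Xi\le4E\sup_{\Lambda_9(x)\le1}\Big|\sum_ix_iZ_{i,u(x,i)}\Big|,\qquad Z_{i,u}=\frac1R\sum_jr_jY_i^j1_{\{|Y^j_i|\le t_u\}} .$$

Fix $u$ and let $s=\lceil M2^{-9(u+1)}\rceil$. The indices with $u(x,i)=u$ have rank at least $s$. So if $\Lambda_9(x)\le1$, the restriction of $x$ to these indices has $\ell_1$ norm at most $1/\lambda_u$ and $\ell_\infty$ norm at most $1/(s\lambda_u)$. Their contribution to the last supremum is thus at most $\|(Z_{i,u})_i\|_{(s)}/(s\lambda_u)$.

Take $\theta=\log(e^2n/s)\le C(u+1)R/M$. Since $EY_1^21_{\{|Y_1|\le t_u\}}\le t_u\lambda_u$, Bernstein's inequality yields
$$E\frac{\|(Z_{i,u})_i\|_{(s)}}s\le\Big(\frac ns\Big)^{1/\theta}\|Z_{1,u}\|_{L_\theta}\le C\Big(\sqrt{\frac{\theta t_u\lambda_u}R}+\frac{\theta t_u}R\Big)\le C(u+1)2^{-u/2}\lambda_u .$$
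Summing over $u$ gives $E\Xi\le C$.

For the entries that were cut off, put
$$H_{i,u}=\frac1R\sum_j|Y_i^j|1_{\{|Y_i^j|>t_u\}},\qquad H_i=\sup_u\frac{H_{i,u}}{\lambda_u}.$$
We have $EH_{i,u}\le\lambda_u$. Let $\delta_{i,u}$ be the increment $H_{i,u}-H_{i,u-1}$ minus its mean. Then
$$E\delta_{i,u}^2\le t_{u-1}\lambda_{u-1}/R\le2^{1-u}\lambda_u^2 .$$
Since $H_i\le H_{i,0}+1+\sum_{u\ge1}|\delta_{i,u}|/\lambda_u$, we get $EH_i\le6$.

Fix an outcome with $\Xi+\frac1n\sum H_i\le C$. Then $H_i\le2C$ on a set $I$ of at least $n/2$ indices. Let $A_0$ have rows $Y^j/R$. For $x$ supported in $I$,
$$\big|\,\|A_0x\|_1-F(x)\big|\le\Big(\Xi+\max_{i\in I}H_i+1\Big)\Lambda_9(x)\le C\Lambda_9(x).$$
Split $[n]$ into two sets of size at most $|I|$, and write $x=x'+x''$ accordingly. Identify each of the two sets with a subset of $I$, and put $Ax=(A_0x',A_0x'')$. The lemma follows from the symmetry of $F$ and $\Lambda_9$, and from $F(x)\le F(x')+F(x'')\le2F(x)$. ∎

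The last lemma records familiar consequences of symmetry and 2-concavity.

**Lemma 9** *For all $x$,*
$$\frac{\phi(n)}n\|x\|_1\le\|x\|\le\sqrt{\frac2n}\,\phi(n)\|x\|_2 .$$
*If $x''$ is obtained from $x$ by deleting its $m$ largest coordinates, then $\|x''\|_2\le\sqrt{2m}\,\|x\|/\phi(m)$.*

**Proof:** The first inequality follows by averaging $|x|$ over permutations. For the second, condition on $a$ and use (6):
$$F(x)\le n^{-1/2}\|x\|_2\,E\|a\|_2\le\sqrt{2/n}\,\|x\|_2\,F(e_1+\dots+e_n).$$
For the last assertion let $b=\|x''\|_2/\sqrt m$. If $x_m^*\ge b$, then $\|x\|\ge b\phi(m)$. Otherwise the vector $((x_i''/b)^2)_i$ has entries in $[0,1]$ and sum $m$, so it is a convex combination of indicators of $m$-element sets. The function $z\mapsto E(\sum z_iY_i^2)^{1/2}$ is concave. Hence (6) gives $\sqrt2\|x\|\ge\sqrt2\|x''\|\ge b\phi(m)$. ∎

## 3 Proof of the theorems

The definition of $m$ gives $m\le k\le mL$. If $m\ge2$, then also $m\le2k/L$ and $\log(en/m)\le2L$. Thus
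$$k\le m\log(en/m),\qquad\text{and}\qquad m\log(en/m)\le4k\ \text{ if } m\ge2. \tag{8}$$
Throughout this section $N=n+k$.

**The upper bound in Theorem 2.** Fix $1\le M\le n$. For each $u\ge1$ with $M2^{-9u}\ge1$, let $B_u$ be the matrix of Lemma 6 for $s=\lfloor M2^{-9u}\rfloor$ and $Q=4^u$. Note that $Q^3s\le M2^{-3u}$. Stack the matrices $(\lambda_u-\lambda_{u-1})B_u$ to form $B$. The number of its rows is at most
$$C\sum_{u\ge1}M2^{-3u}\big(\log(en/M)+u\big)\le CM\log(en/M).$$
By (7) and $\lambda_u\le2^u$,
$$\Lambda_9(x)-C\|x\|_1\le\|Bx\|_1\le\Lambda_3(x)+C\|x\|_1 .$$
Let $Tx=\kappa(x,Ax,Bx)$, with $A$ from Lemma 8. Lemmas 7, 8 and 9 give
$$c\|x\|\le\|Tx\|_1\le C(\|x\|+\kappa\|x\|_1)\le C\,\frac{n\phi(M)}{M\phi(n)}\,\|x\| .$$
The map $T$ uses at most $n+C_1M\log(en/M)$ coordinates, with $C_1$ universal.

Choose a universal $\gamma\in(0,1/2]$ with $4C_1\gamma\log(e/\gamma)\le1$. If $\gamma m\ge1$, take $M=\lfloor\gamma m\rfloor$. By (8), $T$ then uses at most $N$ coordinates, and $\phi(M)/M\le2\phi(m)/(\gamma m)$. If $\gamma m<1$, use the identity map into $\ell_1^n$. Its distortion is at most $n\phi(1)/\phi(n)\le\gamma^{-1}n\phi(m)/(m\phi(n))$.

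**The lower bound in Theorem 2.** Suppose that $T:X\to\ell_1^N$ satisfies $\|x\|\le\|Tx\|_1\le D\|x\|$. Since $D\ge1$ and $\phi(m)\le\phi(n)$, we may assume that $D\le n/m$ and that $n/m$ exceeds a large universal constant.

We begin with an exhaustion argument of Nikishin's type [N]. For $I\subset[N]$ let $K(I)$ be the norm of $x\mapsto1_ITx$ from $\ell_2^n$ to $\ell_1^N$, and let $K=K([N])$. Lemma 9 gives $K\le D\phi(n)\sqrt{2/n}$. For disjoint sets $I_l$, choose sign vectors $\sigma_l$ supported in $I_l$ with $\|T^*\sigma_l\|_2=K(I_l)$. Then
$$\sum K(I_l)^2=E\Big\|T^*\sum r_l\sigma_l\Big\|_2^2\le K^2 .$$
Remove a maximal disjoint family of sets with $K(I)^2>2K^2|I|/N$. What remains is a set $G$ with $|G|\ge N/2$ and
$$K(I)\le K\sqrt{2|I|/N}\qquad(I\subset G). \tag{9}$$

Next we combine a packing argument as in [F-P-R-U] with the splitting into large and small coordinates used for entropy numbers in [E-N]. Let $s=bm$, where $b$ is a large universal integer fixed below. We may assume $n/m\ge e(8b)^2$. By [F-P-R-U, Lemma 2.3] there is a family $\mathcal F$ of $s$-element subsets of $G$, with pairwise intersections of size less than $s/2$, such that
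$$|\mathcal F|\ge(|G|/4s)^{s/2}\ge(en/m)^{bm/4}.$$
The unit vectors $z_I=1_I/s$, $I\in\mathcal F$, are 1-separated in $\ell_1^N$.

The quotient $\ell_1^N/TX$ has dimension $k$, so its unit ball splits into at most $33^k$ pieces of diameter at most $1/8$. Choose a subfamily $\mathcal F'$ with $|\mathcal F'|\ge33^{-k}|\mathcal F|$ whose vectors fall into one piece, and fix $I_0\in\mathcal F'$. For $I\in\mathcal F'$ choose $x_I$ with
$$\|Tx_I-(z_I-z_{I_0})\|_1\le1/8 .$$
Then $\|x_I\|\le3$. Write $x_I=x_I'+x_I''$, where $x_I'$ consists of the $m$ largest coordinates.

The vectors of norm at most 3 with at most $m$ nonzero coordinates split into at most $\binom nm(97D)^m$ pieces of diameter at most $1/(8D)$. By (8) and $D\le n/m$,
$$33^k\binom nm(97D)^m\le(en/m)^{C_2m},$$
where $C_2$ does not depend on $b$. Take $b>4C_2$. Then there are distinct $I,J\in\mathcal F'$ with $\|x_I'-x_J'\|\le1/(8D)$. For these,
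$$\|T(x_I''-x_J'')-(z_I-z_J)\|_1\le3/8 .$$
Restrict to $I\cup J$, and use (9) and Lemma 9:
$$\frac58\le K(I\cup J)\,\|x_I''-x_J''\|_2\le CD\,\frac{m\phi(n)}{n\phi(m)} .$$
This proves Theorem 2. ∎

The space $\ell_p^n$ embeds isometrically into $L_1$ by means of $p$-stable variables, and for it $\phi(s)=s^{1/p}$. So Theorem 2 implies Theorem 1 for $q\le q_0$, where $q_0$ is any universal constant. From now on $q$ exceeds a large universal constant.

**The upper bound in Theorem 1.** If $m=1$, the identity map has distortion $n^{1/q}$. Otherwise $nL/k\le2n/m$. Fix an outcome for which Lemmas 1 and 2 both hold, and define
$$Tx=(f(0)x,Sx)\in\mathbb R^n\oplus\mathbb R^k,\qquad Se_i=\sum_{j=1}^kw_jr_{ij}e_{h(i,j)} .$$

By duality, the norm of $T:\ell_p^n\to\ell_1^N$ satisfies
$$\|T\|^q=\max_{\sigma\in\{-1,1\}^k}\sum_i\big(f(0)+|\Sigma_{i,0}(\sigma)|\big)^q .$$
Given $\sigma$, take $\xi_i$ from Lemma 2 and put $d_i=\min\{k,\lceil\xi_i\rceil\}$. The weights telescope and $\Sigma_{i,k}=0$, so
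$$f(0)+|\Sigma_{i,0}(\sigma)|\le f(d_i)+|\Sigma_{i,d_i}(\sigma)|\le(1+5/q)f(d_i).$$
It follows that
$$\|T\|^q\le e^5\,\frac{8k+n+nL}k\le10e^5\,\frac{nL}k. \tag{10}$$

Now let $\|x\|_p=1$, and this time put $d_i=\lfloor k|x_i|^p\rfloor$. Let $\Delta$ be the corresponding staircase, so that $|\Delta|\le k$. Since $d_i+L\ge k|x_i|^p$,
$$H:=\sum_i|x_i|f(d_i)\ge1,\qquad\frac{|x_i|f(d_i)}{d_i+L}\le\frac1k. \tag{11}$$
Write $Sx=y'+y''$, where $y'$ collects the terms with $(i,j)\in\Delta$. Apply Lemma 2 to a sign vector norming $y''$. By (11),
$$\|y''\|_1\le\frac3q\sum_i|x_i|f(d_i)\Big(1+\frac{\xi_i}{d_i+L}\Big)\le\frac3q(H+8).$$

The set $\Delta_t=\{(i,j)\in\Delta:|x_i|w_j>t\}$ is again a staircase. By (3), its width $s_t$ satisfies
$$\int_0^\infty Ls_t\,dt\le Lw_1\|x\|_1\le\frac{f(0)\|x\|_1}q\le\frac Hq .$$
Also by (3), a pair in $\Delta_t$ has $j<k|x_i|^p(qkt)^{-p}$. Hence $|\Delta_t|\le k\min\{1,1/(qkt)\}$, and
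$$\int_0^\infty|\Delta_t|^{3/2}k^{-1/2}\,dt\le\frac3q .$$
Lemma 1 and (2) now give $\|y'\|_1\ge H-f(0)\|x\|_1-16(H+3)/q$. Altogether,
$$\|Tx\|_1\ge H\Big(1-\frac{19}q\Big)-\frac{72}q\ge1-\frac{91}q\ge e^{-182/q}$$
for $q\ge182$. Together with (10), this is the required bound.

**The lower bound in Theorem 1.** We use the lower estimate for the Gelfand widths of $B(\ell_{1/2}^l)$ in $\ell_1^l$ [F-P-R-U, Theorem 1.1]. It says that if $1\le k<l$, then every subspace of $\mathbb R^l$ of codimension at most $k$ contains a vector $y$ with
$$\|y\|_1=1,\qquad\Big(\sum_j|y_j|^{1/2}\Big)^2\le C\max\Big\{1,\frac k{\log(el/k)}\Big\}. \tag{12}$$

Let $T=(t_{ji}):\ell_p^n\to\ell_1^N$ satisfy $\|x\|_p\le\|Tx\|_1\le D\|x\|_p$. As $D\ge1$, we may assume that $N/m$ exceeds a large universal constant. Put $\mu_i=\|\sum_jr_jt_{ji}\|_{L_q}$. Then
$$\sum_{i,j}|t_{ji}|^q\le\sum_i\mu_i^q=E\|T^*r\|_q^q\le D^q. \tag{13}$$
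So the set $G$ of rows with $\sum_i|t_{ji}|^q\le2D^q/N$ has at least $N/2$ elements.

Let $\rho=(m/N)^{4/5}$ and $\zeta=\rho^{1/10}$. Form $U$ by keeping each element of $G$ independently with probability $\rho$. Form $J$ by keeping each element of $U$ independently with probability $\zeta/(1+\zeta)$. Put $\eta_j=1$ on $J$ and $\eta_j=-\zeta$ on $U\setminus J$. Given $U$, the $\eta_j$ are independent and have mean zero.

In column $i$, let $j(i)\in U$ be the position of the entry of largest modulus among the rows in $U$, with ties broken by a fixed order. Call this modulus $\alpha_i$. Write the restriction of $T$ to the rows in $U$ as $T_0+T_1$, where $T_0$ keeps just the entries $t_{j(i)i}$. If $U$ is empty, all these quantities are zero. Define
$$\Phi=\sup\Big\{\langle a,T_0x\rangle+\sum_{j\in U}\eta_j|(T_1x)_j|\ :\ \|x\|_p\le1,\ a\in\mathbb R^U,\ \|a\|_q^q\le2m\Big\}\ge0 .$$
We estimate $E\Phi^q$ from both sides.

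Put $g_i=(T_1^*r)_i$ and $W_i=\min\{\alpha_i,q|g_i|\}+|g_i|$. Only vectors $a$ with $\|a\|_\infty\le1$ will be needed, and we include this constraint in the definition of $\Phi$. For $0\le t\le\alpha_i$ we have
$$(t+|g_i|)^q\le et^q+W_i^q,$$
as one sees by separating the cases $t\ge q|g_i|$ and $t<q|g_i|$. Lemma 5, applied conditionally on $U$, gives
$$E\Phi^q\le E\sup_a\sum_i\big(|a_{j(i)}|\alpha_i+|g_i|\big)^q\le e\cdot2m\cdot\frac{2D^q}N+\sum_iEW_i^q .$$
Apply Lemma 4 to the decreasing rearrangement of $(|t_{ji}|/\mu_i)_{j\in G}$. It gives $EW_i^q\le C\rho^{5/4}\mu_i^q$. Since $\rho^{5/4}=m/N$, (13) yields
$$E\Phi^q\le C\,\frac mN\,D^q. \tag{14}$$

For the other direction, note that $|J|$ is binomial with mean at least $\frac14m(N/m)^{0.12}$. So with probability at least $1/2$ we have $|J|\ge m(N/m)^{0.1}$. Fix such an outcome. Since $k\le mL$ and $L\le\log(eN/m)$, and $N/m$ is large,
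$$|J|/k\ge(eN/m)^{1/20}.$$
Thus $|J|>k$ and $\log(e|J|/k)\ge L/20$. The vectors in the range of $T$ that are supported in $J$ form a subspace of codimension at most $k$ in $\mathbb R^J$. By (12) there is $y=Tx$ supported in $J$ with
$$\|x\|_p\le\|y\|_1=1,\qquad\sum|y_j|^{1/2}\le C\sqrt m .$$

Choose $a_j$ with the sign of $(T_0x)_j$ and with
$$|a_j|=\min\{1,m|y_j|\}^{1/q}\quad(j\in J),\qquad|a_j|=\zeta\quad(j\in U\setminus J).$$
Then $\|a\|_\infty\le1$ and $\|a\|_q^q\le m+N\zeta^q\le2m$, since $q\ge13$. For $j\in U\setminus J$ we have $y_j=0$, so $|(T_0x)_j|=|(T_1x)_j|$. The two terms belonging to such a row therefore cancel in the definition of $\Phi$. Hence
$$\Phi\ge\sum_{j\in J}|a_j||y_j|\ge1-\frac1q\sum_{y_j\ne0}|y_j|\log_+\frac1{m|y_j|}\ge1-\frac2{q\sqrt m}\sum_j|y_j|^{1/2}\ge1-\frac Cq .$$
For $q\ge2C$ this gives $E\Phi^q\ge\frac12e^{-2C}$. Comparing with (14), we obtain $D^q\ge cN/m$. This completes the proof of Theorem 1. ∎

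## 4 Remarks

Theorem 1 can be read as a statement about dimension. Fix $1<p\le2$ and $D$ with $D^q$ larger than a suitable universal constant. For all large $n$, the least $k$ such that $\ell_p^n$ $D$-embeds into $\ell_1^{n+k}$ is, up to universal factors,
$$n\,\frac{q\log D}{D^q}.$$
Knowing the distortion only up to a factor $C$ would leave an uncertainty of about $C^q$ in this number.

Lemma 9 gives $\phi(m)\le\sqrt{2m/n}\,\phi(n)$. So every $n$-dimensional subspace of $L_1$ with a 1-symmetric basis embeds into $\ell_1^{\lceil(1+\varepsilon)n\rceil}$, $0<\varepsilon\le1$, with distortion at most $C(\varepsilon^{-1}\log(e/\varepsilon))^{1/2}$. Up to a universal factor, Euclidean space is the hardest member of this class to embed.

Suppose a space with a 1-symmetric basis is only $K$-isomorphic to a subspace of $L_1$. Averaging the embedding over signed permutations produces a $K$-equivalent norm to which Theorem 2 applies. The formula of that theorem then holds with an additional factor $K^2$ on each side.

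For fixed $p$, Theorem 1 does not identify the asymptotic constant in the distortion as $k/n\to0$. The embeddings are random, and the proof of Theorem 2 uses the symmetry of the basis in both directions.
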